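\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,times}
\usepackage[letterpaper,margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{procedure}{Procedure}
\def\qed{\rule{2mm}{2mm}}
\newcommand{\FWER}{\mathrm{FWER}}
\newcommand{\Fb}{\bar F}

\begin{document}

\title{On the Limits of Stepwise Control of Directional Errors in Symmetric Location Families}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stepdown procedures for deciding the signs of $n$ location parameters at a level $\alpha<1/2$ are studied. The noise distribution is known, continuous, symmetric and of full support, but no likelihood ratio condition is imposed. For independent statistics and every such distribution without an exponential moment, the worst-case probability that the Holm or the Guo--Romano procedure declares a wrong sign tends to one as $n\to\infty$. For regularly varying tails and the Guo--Romano procedure, it equals $1-n^{-\alpha+o(1)}$. A pointwise bound is then obtained for every symmetric monotone stepdown rule that is valid for all these location families under independence. A simple procedure attains the bound, up to replacing $\alpha$ by $\alpha/(1-\alpha)$. A second procedure is valid under arbitrary dependence. With $k$ signs left to decide, its critical value tends to $\alpha/(k+1+\sqrt{2k+1})$ as the earlier $p$-values tend to zero. No symmetric monotone rule with the same validity has limiting critical values above $\alpha/(k+\sqrt{2k}-4)$ throughout a range $m-\sqrt{2m}\le k\le m$, where $8\le m\le n$.
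\end{abstract}

\section{Introduction}

Suppose that $n$ real parameters are observed with noise,
\begin{equation}\label{eq:model}
T_i=\theta_i+Z_i,\qquad i=1,\ldots,n,
\end{equation}
where each $Z_i$ has a known distribution function $F$ that is continuous, strictly increasing and symmetric about zero. For each $i$, one may declare $\theta_i>0$, declare $\theta_i\le0$, or make no claim. The familywise error rate (FWER) is the probability of at least one false declaration. This is the error rate for the family $\mathcal F_1$ of Guo and Romano (2015). When no $\theta_i$ is zero, it is the probability of a directional (type 3) error. We ask how much a stepdown procedure can achieve in this model.

Shaffer (1980) established directional control for the Holm (1979) procedure under independence and conditions on the marginal distributions. She showed by a Cauchy example that the level can be exceeded without them. Finner (1999) carried the positive result over to a large class of closed tests. Bauer, Hackl, Hommel and Sonnemann (1986) observed that the one-sided cutoff $\alpha/n$ is always valid in the present formulation. They also showed that, for general distributions, little can be gained over the Holm procedure applied to $2n$ one-sided hypotheses.

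Guo and Romano (2015) found that the cutoff can nevertheless be raised to $\alpha/(k+\alpha)$ once only $k$ signs remain undecided. They assume independence, and their assumption A.2 requires that $\Pr\{P\le p\mid P\le p'\}\le p/p'$ for each true null $p$-value $P$ and all $p\le p'$. Heller and Solari (2023) obtained directional closed tests under the same inequality with $p'=1/2$ only. To our knowledge, it has not been determined how large the excess in Shaffer's example can become, which noise distributions produce it, or which stepdown rules survive when such conditions are dropped.

We show that the loss of control is complete, and that it is not special to the Cauchy law. Under independence, the worst-case FWER of the Holm and Guo--Romano procedures tends to one for \emph{every} $F$ without an exponential moment (Theorem 1). The exact polynomial rate is found for regularly varying tails (Theorem 2). Theorem 3 bounds, at every sample point, the declarations of any symmetric monotone stepdown rule that is valid for all $F$ under independence. By Theorem 4, the bound is nearly attained by the Guo--Romano procedure with one change: each $p$-value already used is subtracted from $\alpha$. Theorems 5 and 6 give a procedure and a corresponding bound under arbitrary dependence.

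The lower bounds, Theorems 1--3 and 6, are the main results, and the two procedures show how sharp they are. If independence and A.2 can be trusted, the Guo--Romano procedure is preferable to both. Otherwise, within model (\ref{eq:model}), Procedure 1 is intended for independent statistics and Procedure 2 for unknown dependence.

Several earlier ideas are related to ours. Benjamini, Madar and Stark (2013) determine signs in independent symmetric unimodal location families by means of simultaneous confidence intervals. Optimality among monotone rules was studied by Lehmann, Romano and Shaffer (2005) for one-sided hypotheses. Deducting a tail probability from the level at each step appears in the stepdown zoom correction of Zrnic and Fithian (2024), which concerns the mean of the largest observation. The leave-one-out conditioning in the proof of Theorem 4 is patterned on that of Guo and Romano. The use of specially selected points of an otherwise arbitrary heavy tail, in the proof of Theorem 1, is in the spirit of Foss and Korshunov (2007).

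\section{Preliminaries}

This section fixes the notation and the classes of rules to be compared. Throughout, $0<\alpha<1/2$.

\subsection{Notation}

Let $\Fb=1-F$, and let $Q_i=\Fb(|T_i|)$ be the smaller of the two one-sided $p$-values for $\theta_i$. The ordered values are $Q_{(1)}\le\cdots\le Q_{(n)}$. A \emph{rule} is a measurable map $D$ from $(0,1/2]^n$ to subsets of $\{1,\ldots,n\}$. For $i\in D(Q)$, it declares $\theta_i>0$ if $T_i>0$, and $\theta_i\le0$ otherwise.

Put $X_i=T_i$ if $\theta_i>0$ and $X_i=-T_i$ otherwise. Then
$$X_i=\mu_i+\xi_i,\qquad \mu_i=|\theta_i|,\qquad \xi_i\sim F.$$
Almost surely, an error is made at $i$ exactly when $i\in D(Q)$ and $X_i<0$. The $p$-value of the true one-sided hypothesis is $P_i=F(X_i)$, and $Q_i=\min(P_i,1-P_i)$. The distribution function of $P_i$ is
$$G_i(u)=F\big(F^{-1}(u)-\mu_i\big)\le u .$$

\subsection{Formulation}

Critical constants are indexed by the number of undecided signs. Given $1/2>c_1\ge\cdots\ge c_n>0$, the stepdown procedure compares $Q_{(i)}$ with $c_{n-i+1}$ for $i=1,2,\ldots$. It makes a declaration if $Q_{(i)}\le c_{n-i+1}$, and stops at the first failure. The directional Holm procedure has $c_k=\alpha/(2k)$. The Guo--Romano procedure (their Procedure 3) has $c_k=\alpha/(k+\alpha)$.

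Let $t_0=0$, $t_k=\Fb^{-1}(c_k)$ and $N_k=\#\{j:|X_j|<t_k\}$. The comparison with $c_k$ fails exactly when $N_k\ge k$. Hence
\begin{equation}\label{eq:K}
D(Q)=\{j:|X_j|\ge t_K\},\qquad K=\max\{0\le k\le n:N_k\ge k\}.
\end{equation}

We also allow critical values that depend on the data. A rule is \emph{symmetric} if it commutes with permutations of the coordinates. It is \emph{monotone} if $q'\le q$ coordinatewise implies $D(q)\subseteq D(q')$. A symmetric monotone rule is called a \emph{stepdown rule} if, whenever $i\in D(q)$,
\begin{enumerate}
\item[(a)] $j\in D(q)$ for every $j$ with $q_j<q_i$;
\item[(b)] $i$ is still declared when all $q_j\ge q_i$, $j\ne i$, are replaced by $1/2$.
\end{enumerate}
Stepdown procedures with fixed constants belong to this class.

\subsection{Assumptions}

The following assumptions are used.

\vskip5pt
\textbf{L.1} Model (\ref{eq:model}) holds, with $F$ continuous, strictly increasing on $\mathbb R$, and symmetric about zero.

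\textbf{L.2} The variables $Z_1,\ldots,Z_n$ are independent.
\vskip5pt

These imply assumptions A.1 (valid $p$-values) and A.3 (independence) of Guo and Romano, but not A.2. The next inequality takes the place of A.2. All proofs are in the Appendix.

\begin{lemma}\label{lem:1}
Under L.1, $E\min(Q_i,c)\ge(1-c)\,G_i(c)$ for $0<c\le1/2$.
\end{lemma}

\section{Loss of control under independence}

In this section, $F$ and the level are fixed while $n$ grows.

\begin{theorem}\label{thm:1}
Assume L.1 and L.2, and suppose that $Ee^{sZ_1}=\infty$ for every $s>0$. Fix $0<a<1/2$. For each $n$, consider any rule that makes at least the declarations of the stepdown procedure with $c_k=a/k$. Then
$$\lim_{n\to\infty}\ \sup_{\theta\in(0,\infty)^n}\FWER(\theta)=1 .$$
\end{theorem}

\begin{remark}\rm
With $a=\alpha/2$, the theorem covers the Guo--Romano procedure and the directional Holm, Hochberg and Hommel procedures. All the errors involved are directional. No regularity of the tail is required, and $F$ may have finite moments of every order. The conclusion is false for the Laplace and logistic distributions, whose tails are exponential. Those location families have monotone likelihood ratio, so Lemma 1 and Theorem 2 of Guo and Romano give $\FWER\le\alpha$ for their procedure.
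\end{remark}

The proof places groups of parameters at widely separated magnitudes. Each group produces a wrong sign with a small fixed probability, but seldom stops the procedure. The errors of the groups therefore accumulate. Under a regularity condition, the speed of this accumulation can be found.

\begin{theorem}\label{thm:2}
Assume L.1 and L.2. Suppose that, for some $\nu>0$ and all $s>0$, $\Fb(sx)/\Fb(x)\to s^{-\nu}$ as $x\to\infty$. Let $1/2>c_1\ge c_2\ge\cdots$ satisfy $kc_k\to a\in(0,\infty)$. Then the stepdown procedure with constants $c_1,\ldots,c_n$ has
$$\sup_\theta\FWER(\theta)=1-n^{-a+o(1)} .$$
\end{theorem}

\begin{remark}\rm
For Student $t_\nu$ noise, the exponent is $\alpha$ for the Guo--Romano procedure and $\alpha/2$ for the Holm procedure, whatever the value of $\nu$. This concerns shifted $t$ distributions. It says nothing against the usual $t$-test for normal data, whose statistic is noncentral $t$.
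\end{remark}

\section{Best possible control under independence}

We now determine what a stepdown rule can do if it must be valid for all $F$.

\subsection{A bound for all stepdown rules}

For $q\in(0,1/2]^n$, let
$$L_q(c)=\sum_{j=1}^n\min(q_j,c).$$

\begin{theorem}\label{thm:3}
Assume L.1 and L.2. Let $D$ be a stepdown rule and let $i\in D(q)$.
\begin{enumerate}
\item[\emph{(i)}] If $D$ has $\FWER\le\alpha$ for all $\theta$ and all Student distributions $F=t_\nu$, $\nu>0$, then
\begin{equation}\label{eq:prod}
\prod_{j=1}^n\big\{1-\min(q_j,q_i)\big\}\ge1-\alpha .
\end{equation}
\item[\emph{(ii)}] If $D$ has $\FWER\le\alpha$ for all $\theta$ and a single $F=t_\nu$, and $\alpha<3^{-\nu}/4$, then $L_q(q_i)\le2\cdot3^\nu\alpha$.
\end{enumerate}
\end{theorem}

\begin{remark}\rm
For fixed constants, take $q=(c_1,\ldots,c_n)$ and $i=1$. Then (\ref{eq:prod}) becomes
\begin{equation}\label{eq:fixed}
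\prod_{k=1}^n(1-c_k)\ge1-\alpha .
\end{equation}
The single-step \v Sid\'ak constant $1-(1-\alpha)^{1/n}$ gives equality. So no constant can be raised above it unless another is lowered. The gain over single-step testing found by Guo and Romano thus disappears for fixed constants when A.2 is removed, even among independent symmetric unimodal location families.
\end{remark}

\begin{example}\rm
For Cauchy noise and fixed constants, inequality (\ref{eq:basic}) in the proof gives
$$\sup_\theta\FWER\ge\prod_k(1-2c_k/3)-\prod_k(1-c_k).$$
For the Guo--Romano procedure with $\alpha=0.05$ and $n=1000$, this crude bound is about $0.78-0.69=0.09$. \qed
\end{example}

\subsection{A procedure that nearly attains the bound}

By (\ref{eq:prod}), a sign that has already been declared must go on using a part of the level, roughly equal to its own $p$-value. It turns out that this is also enough.

\begin{procedure}\rm
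For $i=1,2,\ldots$, declare the sign corresponding to $Q_{(i)}$ if
$$Q_{(i)}\le\frac{\alpha-Q_{(1)}-\cdots-Q_{(i-1)}}{n-i+1+\alpha},$$
and stop at the first failure.
\end{procedure}

Equivalently, $D(q)=\{i:L_q(q_i)+\alpha q_i\le\alpha\}$. In this form it is immediate that Procedure 1 is a stepdown rule.

\begin{theorem}\label{thm:4}
Under L.1 and L.2, the following hold.
\begin{enumerate}
\item[\emph{(i)}] For every $F$ and $\theta$, the expected number of errors of Procedure 1 is at most $\alpha$. In particular, $\FWER\le\alpha$.
\item[\emph{(ii)}] Let $D$ be a stepdown rule with $\FWER\le\alpha$ for all $F$ and $\theta$. At every sample point, each declaration of $D$ is also made by Procedure 1 run at level $\alpha/(1-\alpha)$.
\end{enumerate}
\end{theorem}

\begin{remark}\rm
At $\alpha=0.05$, no valid stepdown rule can gain more over Procedure 1 than is gained by raising the level to $0.0527$. Theorem \ref{thm:4} also shows that (\ref{eq:fixed}) is nearly sufficient. A declaration made with fixed constants has $q_i\le c_1$ and $L_q(q_i)\le\sum_kc_k$. Hence $\sum_kc_k\le\alpha(1-c_1)$ guarantees control. With $H_n=\sum_{k\le n}1/k$, the supremum of those $a$ for which $c_k=a/k$ is valid for all $F$ therefore lies between $\alpha/(H_n+\alpha)$ and $-\log(1-\alpha)/H_n$.
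\end{remark}

\section{Best possible control under dependence}

In this section, the joint distribution of $Z_1,\ldots,Z_n$ is arbitrary.

\subsection{A procedure for arbitrary dependence}

\begin{procedure}\rm
For $i=1,2,\ldots$, declare the sign corresponding to $Q_{(i)}$ if
$$Q_{(1)}+\cdots+Q_{(i-1)}+(n-i+1)Q_{(i)}+\sqrt{2\alpha Q_{(i)}}\le\alpha,$$
and stop at the first failure.
\end{procedure}

This is the stepdown rule $D(q)=\{i:L_q(q_i)+\sqrt{2\alpha q_i}\le\alpha\}$.

\begin{theorem}\label{thm:5}
Under L.1 alone, Procedure 2 has $\FWER\le\alpha$ for every $F$, every $\theta$ and every joint distribution of the noise.
\end{theorem}

\begin{remark}\rm
The proofs of Theorems \ref{thm:4}(i) and \ref{thm:5} allow a different known $F_i$ for each coordinate. They also apply whichever direction is counted as wrong when $\theta_i=0$. Adding the bounds for the two conventions shows that either procedure, run at level $\alpha/2$ under its own assumptions, controls at level $\alpha$ the probability of any type 1 or type 3 error for the two-sided hypotheses $\theta_i=0$.
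\end{remark}

\subsection{Sharpness of the square root term}

To compare general rules, let the earlier $p$-values tend to zero. The \emph{limiting critical value} $c_k^*$ of a symmetric monotone rule is the supremum of those $c$ for which, for some $\epsilon>0$, the coordinate equal to $c$ is declared at
$$q=(\underbrace{\epsilon,\ldots,\epsilon}_{n-k},\,c,\,\underbrace{1/2,\ldots,1/2}_{k-1}).$$
We set $c_k^*=0$ if there is no such $c$. Procedure 1 has $c_k^*=\alpha/(k+\alpha)$, the Guo--Romano constants. For Procedure 2, solving $kc+\sqrt{2\alpha c}=\alpha$ gives
\begin{equation}\label{eq:limit}
c_k^*=\frac{\alpha}{k+1+\sqrt{2k+1}} .
\end{equation}

\begin{theorem}\label{thm:6}
Let $D$ be a symmetric monotone rule with $\FWER\le\alpha$ for every $F$, $\theta$ and joint distribution satisfying L.1. For each integer $m$ with $8\le m\le n$, there is an integer $k$ with $m-\sqrt{2m}\le k\le m$ such that
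$$c_k^*\le\frac{\alpha}{k+\sqrt{2k}-4} .$$
\end{theorem}

Thus the denominators in (\ref{eq:limit}) cannot all be reduced by $6$ on any such range. In this sense, dependence raises the multiplicity from $k$ to $k+\sqrt{2k}+O(1)$. The theorem does not require properties (a) and (b), so it covers stepup rules as well.

\section{Concluding remarks}

Under independence, symmetry of the noise is enough for stepdown control of signs, provided that earlier declarations remain charged for their $p$-values. A condition such as A.2 is what allows those charges to be dropped. If they are dropped for a noise distribution without an exponential moment, the worst-case error rate tends to one.

We have not characterized the light-tailed distributions for which the Guo--Romano constants are valid. Also, Theorems \ref{thm:3}(i), \ref{thm:4}(ii) and \ref{thm:6} concern rules that must be valid over a class of distributions. A rule designed for one particular $F$ may do better, although Theorem \ref{thm:3}(ii) limits the gain for stepdown rules under Student noise.

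\section*{Appendix: Proofs}

\subsection*{A.1. Proof of Lemma \ref{lem:1}}

Drop the index $i$. The function $G$ is an increasing bijection of $[0,1]$, with $G^{-1}(u)=F(F^{-1}(u)+\mu)$. Symmetry of $F$ gives $G(1-u)=1-G^{-1}(u)$. Hence $\Pr\{Q>u\}=1-G^{-1}(u)-G(u)$ for $u\le1/2$. Put $v=G(c)\le c$. Then
$$E\min(Q,c)\ge\int_0^v\Pr\{Q>u\}\,du\ge v-\int_0^vG^{-1}(u)\,du-\int_0^cG(u)\,du=v-cv .$$
The last step holds because the two integrals are the areas into which the graph of $G$ divides $[0,c]\times[0,v]$. \qed

\subsection*{A.2. Proof of Theorem \ref{thm:1}}

Additional declarations cannot remove an error, so it suffices to treat $c_k=a/k$. Put $\beta=a/32$.

\emph{One group.} Let $\eta>0$. The bound $\Fb(y)\le e^{-\eta y}$ cannot hold for all $y\ge0$, since $F$ has no exponential moment. As $\Fb(0)=1/2$, there is a smallest $x=x(\eta)>0$ with $\Fb(x)=e^{-\eta x}$, and
\begin{equation}\label{eq:record}
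\Fb(y)\le e^{-\eta y}\quad\text{for all real }y\le x .
\end{equation}
Moreover, $x\ge(\log2)/\eta$, so $\Fb(x)\to0$ as $\eta\to0$. Consider a group of $m=\lfloor\beta/\Fb(x)\rfloor$ parameters, all equal to $\mu=x-\eta^{-1/2}$. This value is positive for small $\eta$. For $t\ge0$, define
$$g_\eta(t)=m\Fb(t)\Pr\{|\mu+\xi_1|<t\}=m\Fb(t)\big\{\Fb(\mu-t)-\Fb(\mu+t)\big\}.$$
For $t\le x$, (\ref{eq:record}) gives $g_\eta(t)\le me^{-\eta t}e^{-\eta(\mu-t)}\le\beta e^{\sqrt\eta}$. For $t>x$, we have $g_\eta(t)\le m\Fb(t)\le\beta$. Thus $g_\eta\le2\beta$ for small $\eta$, and $g_\eta(t)\to0$ as $t\to\infty$. For $0\le t\le\eta^{-1/2}$, (\ref{eq:record}) also gives
$$\beta-\Fb(x)\le m\Fb(x)\le m\Fb(\mu+t)\le m\Fb(\mu-t)\le\beta e^{2\sqrt\eta}.$$
Hence, as $\eta\to0$, both $g_\eta(t)\to0$ and $m\Fb(\mu+t)\to\beta$, uniformly on bounded sets of $t$.

\emph{Many groups.} Fix positive integers $J$ and $k_0$, and let $b_1=1$. For $l=1,\ldots,J$, choose $\eta_l$ so small that the corresponding group $(m^{(l)},\mu^{(l)})$ satisfies $\mu^{(l)}>0$ and
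$$g_{\eta_l}\le2\beta\ \text{ everywhere},\qquad g_{\eta_l}\le2\beta/J\ \text{ on }[0,b_l],\qquad m^{(l)}\Fb(\mu^{(l)}+t_{k_0})\ge\beta/2 .$$
Then choose $b_{l+1}>b_l$ so that $g_{\eta_l}\le2\beta/J$ on $[b_{l+1},\infty)$. The intervals $(b_l,b_{l+1})$ are disjoint, so $\sum_lg_{\eta_l}\le4\beta$ everywhere. The groups together therefore contribute at most $4\beta/\Fb(t_k)=k/8$ to $EN_k$.

Let $n\ge\max(k_0,\sum_lm^{(l)})$. Take the remaining parameters so large that they contribute at most $1/24$ to each $EN_k$, $k\le n$. Then $EN_k\le k/6$ for $1\le k\le n$. By independence and a union bound over sets of $k$ indices,
$$\Pr\{N_k\ge k\}\le(EN_k)^k/k!\le(e/6)^k\le2^{-k}.$$
So $\Pr\{K>k_0\}\le2^{-k_0}$. Also, the probability that no $X_j$ is at most $-t_{k_0}$ is bounded by $e^{-J\beta/2}$. By (\ref{eq:K}),
$$\FWER\ge1-2^{-k_0}-e^{-J\beta/2}.$$
Since $k_0$ and $J$ are arbitrary, the theorem follows. \qed

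\subsection*{A.3. Proof of Theorem \ref{thm:2}}

By regular variation, $\Fb(st_j)\sim s^{-\nu}a/j$ for fixed $s>0$, and $\Fb(t_j-b)\sim a/j$ for fixed $b$.

\emph{Lower bound.} Fix $\delta>0$, and take $\theta_j=(1+2\delta)t_j$. Choose $\lambda,\lambda'$ with $(1+\delta)^{-\nu}<\lambda<\lambda'<1$. For large $k$ and all $j\ge\lambda k$, we have $\Fb((1+\delta)t_j)\le c_k$, that is, $t_k\le(1+\delta)t_j$. For such $j$,
$$\Pr\{|X_j|<t_k\}\le\Fb(\delta t_j)=O(1/j).$$
Let $k_0=\lceil(\log n)^2\rceil$. For large $n$ and all $k>k_0$, it follows that $EN_k\le\lambda k+O(\log n)\le\lambda'k$. The Chernoff bound gives $\Pr\{N_k\ge k\}\le(\lambda'e^{1-\lambda'})^k$. Hence $\Pr\{K>k_0\}$ tends to zero faster than any power of $n$.

For large $n$ and $j\ge(\log n)^3$, we have $\Fb(\delta t_j)\le c_{k_0}$, so $\delta t_j\ge t_{k_0}$. If $K\le k_0$ and $\xi_j\le-(1+3\delta)t_j$ for one such $j$, then (\ref{eq:K}) shows that an error occurs. Thus
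$$1-\FWER\le\Pr\{K>k_0\}+\exp\Big\{-\sum_{(\log n)^3\le j\le n}\Fb\big((1+3\delta)t_j\big)\Big\}=n^{-a(1+3\delta)^{-\nu}+o(1)}.$$
Now let $\delta\to0$.

\emph{Upper bound.} Let $\theta$ be arbitrary, and relabel so that $\mu_1\le\cdots\le\mu_n$. Fix $b>0$. Put
$$s_k=\max(t_k-b,0),\qquad M_i=1+\#\{j<i:\xi_j<b\},$$
and let $B$ be the event that $\xi_i>-s_{M_i}$ for all $i\le n$.

No error occurs on $B$. Indeed, suppose that $X_i<0$, and let $k=M_i$. Then $0\le\mu_i<-\xi_i<s_k$, so $\xi_i<b$ and $\mu_i+b<t_k$. There are $k$ indices $j\le i$ with $\xi_j<b$, and each satisfies
$$-t_k\le-s_{M_j}<X_j<\mu_i+b<t_k .$$
Hence $N_k\ge k$ and $|X_i|<t_k\le t_K$. By (\ref{eq:K}), $i$ is not declared.

Extend $(\xi_i)$ to an infinite i.i.d.\ sequence. Its successive terms below $b$ are i.i.d., with the law of $\xi_1$ given $\xi_1<b$. The event $B$ occurs if the $k$th of these terms exceeds $-s_k$ for every $k\le n$. Therefore, uniformly in $\theta$,
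$$1-\FWER\ge\prod_{k=1}^n\Big\{1-\frac{\Fb(s_k)}{F(b)}\Big\}=n^{-a/F(b)+o(1)}.$$
Every factor is positive, because $\Fb(s_k)\le1/2<F(b)$. Now let $b\to\infty$. \qed

\subsection*{A.4. Proof of Theorem \ref{thm:3}}

Let $A=\{j:q_j<q_i\}$ and $x_j=\min(q_j,q_i)$. We first show that
\begin{equation}\label{eq:forced}
\text{if $Q_l\le x_l$ for all $l\in A\cup\{j\}$, then $j\in D(Q)$.}
\end{equation}
If $j\in A$, then $j\in D(q)$ by (a). Apply (b) to $j$. The resulting vector has all coordinates outside $A$ equal to $1/2$, and it dominates $Q$. Monotonicity gives (\ref{eq:forced}). If $j\notin A$, apply (b) to $i$, interchange $i$ and $j$ by symmetry, and use monotonicity.

Let $F=t_\nu$ and $\rho=3^{-\nu}$. The Student density satisfies $f(3u)\ge3^{-\nu-1}f(u)$, so $\Fb(3z)\ge\rho\Fb(z)$ for $z\ge0$. Put $z_j=\Fb^{-1}(x_j)$. Take $\theta_j=2z_j$ for $j\in A$, and $\theta_j=0$ otherwise. Define
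$$B_j=\{X_j<-z_j\},\qquad C_j=\begin{cases}\{X_j\ge z_j\},&j\in A,\\ \{X_j\ge-z_j\},&j\notin A.\end{cases}$$
These two events are disjoint, with $\Pr(B_j)\ge\rho x_j$ and $\Pr(C_j)=1-x_j$. Suppose that $B_l\cup C_l$ occurs for every $l$, and that some $B_j$ occurs. Then (\ref{eq:forced}) gives an error at $j$. By independence,
\begin{equation}\label{eq:basic}
\FWER\ge\prod_{j=1}^n(1-x_j+\rho x_j)-\prod_{j=1}^n(1-x_j).
\end{equation}
Letting $\nu\to0$ proves (i).

For (ii), write $L=\sum_jx_j=L_q(q_i)$. Keeping only the terms of (\ref{eq:basic}) that are linear in $\rho$ gives $\alpha\ge\rho L(1-L)$. By monotonicity, $i\in D(sq)$ for $0<s\le1$, so also $\alpha\ge\rho sL(1-sL)$. If $L\ge1/2$, the choice $s=1/(2L)$ contradicts $\alpha<\rho/4$. Thus $L<1/2$, and $\alpha\ge\rho L/2$. \qed

\subsection*{A.5. Proof of Theorem \ref{thm:4}}

(i) Let $C$ and $C_i$ be the respective roots in $(0,1)$ of
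$$L_Q(c)+\alpha c=\alpha,\qquad c+\sum_{j\ne i}\min(Q_j,c)+\alpha c=\alpha .$$
Both left sides are continuous and strictly increasing, and they agree at $c=Q_i$. Hence $i$ is declared exactly when $Q_i\le C_i$. Also, $C_i\le C$ and $C_i<1/2$, and $C_i$ is independent of $P_i$. An error at $i$ is the event $P_i\le C_i$. By Lemma \ref{lem:1}, applied conditionally on $C_i$, the expected number of errors is
$$\sum_iE\,G_i(C_i)\le\sum_iE\,\frac{\min(Q_i,C_i)}{1-C_i}\le E\,\frac{L_Q(C)}{1-C}=\alpha .$$

(ii) Let $i\in D(q)$ and $x_j=\min(q_j,q_i)$. By (\ref{eq:prod}),
$$\frac1{1-\alpha}\ge\prod_j\frac1{1-x_j}\ge\frac{1+\sum_{j\ne i}x_j}{1-q_i}=1+\frac{L_q(q_i)}{1-q_i}.$$
So $L_q(q_i)\le\frac{\alpha}{1-\alpha}(1-q_i)$. This is the condition for Procedure 1 at level $\alpha/(1-\alpha)$ to declare $i$. \qed

\subsection*{A.6. Proof of Theorem \ref{thm:5}}

Let $\mathcal E$ be the event of an error, and suppose that $w=\Pr(\mathcal E)>\alpha$. Let $Y=\min_jP_j$, and let $I$ be the first index attaining the minimum. On $\mathcal E$, some declared $i$ has $Q_i=P_i\ge Y$. Hence $L_Q(Y)/\alpha+\sqrt{2Y/\alpha}\le1$. Since $Y>0$ and $w>\alpha$, it follows that
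\begin{equation}\label{eq:onE}
L_Q(Y)+\sqrt{2wY}<w\quad\text{on }\mathcal E .
\end{equation}

The variable $U_j=\Fb(\xi_j)$ is uniform, and symmetry of $F$ gives $1-P_j=G_j(U_j)$. Let primes denote an independent copy of the experiment, and let $\Pr'$ denote probability over the copy only. Since $P_j\ge Y\ge G_j(Y)$,
\begin{align*}
\min(Q_j,Y)=\min\{G_j(U_j),Y\}&\ge G_j\big(\min(U_j,Y)\big)\\
&\ge{\Pr}'\{\mathcal E',\ I'=j,\ Y'\le\min(U_j,Y)\}.
\end{align*}
Define $H(y)=\Pr\{\mathcal E,\,Y\le y\}$ and $\Delta={\Pr}'\{\mathcal E',\,U_{I'}<Y'\}$. Summing over $j$ gives $L_Q(Y)\ge H(Y)-\Delta$. Put $S=w-H(Y)$. By (\ref{eq:onE}),
\begin{equation}\label{eq:Delta1}
\Delta>\sqrt{2wY}-S\quad\text{on }\mathcal E .
\end{equation}
On the other hand, each $U_j$ is uniform and independent of the copy. So Fubini's theorem gives
\begin{equation}\label{eq:Delta2}
E\Delta=E(Y1_{\mathcal E}).
\end{equation}

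The variable $Y$ has no atoms, so $H$ is continuous. Under $\Pr$ restricted to $\mathcal E$, the law of $S$ is therefore Lebesgue measure on $(0,w)$. Furthermore, $\sqrt{2wY}=h(S)$ almost surely on $\mathcal E$, for a nonincreasing function $h$ obtained from the quantile function of $H$. By (\ref{eq:onE}), $0<h\le w$.

Let $\delta=\sup\{s\in(0,w):h(s)\ge s\}$, which is positive. Then $h\ge\delta$ on $(0,\delta)$ and $h\le\delta$ on $(\delta,w)$. Since $\Delta\ge0$, (\ref{eq:Delta1}) and (\ref{eq:Delta2}) yield
$$\int_0^\delta\{h(s)-s\}\,ds<E\Delta=\int_0^w\frac{h(s)^2}{2w}\,ds\le\int_0^\delta\frac{h(s)^2}{2w}\,ds+\frac{(w-\delta)\delta^2}{2w}.$$
Rearranging,
$$\int_0^\delta\Big\{h(s)-\frac{h(s)^2}{2w}\Big\}ds<\delta\Big(\delta-\frac{\delta^2}{2w}\Big).$$
But $v-v^2/(2w)$ is increasing on $[0,w]$, and $\delta\le h\le w$ on $(0,\delta)$. This is a contradiction, so $w\le\alpha$. \qed

\subsection*{A.7. Proof of Theorem \ref{thm:6}}

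Let $d=\lfloor\sqrt{2m}\rfloor-2\ge2$, and put $u_l=\alpha/(m-l+d-1)$ for $l=0,\ldots,d$. Since $d-1>\sqrt{2m}-4$, it suffices to show that $c^*_{m-l}\le u_l$ for some $l$. Suppose not. By symmetry and monotonicity, there is then an $\epsilon\in(0,u_0)$ such that, for every $l=0,\ldots,d$,
\begin{equation}\label{eq:help}
\text{$i$ is declared if $Q_i\le u_l$ and at least $n-m+l$ other $Q_j$ are at most $\epsilon$.}
\end{equation}

From $(d+2)^2\le2m$ we get $d(d+1)\le2m-3d-4$, and therefore $d(d+1)(m+d-1)<2m(m-1)$. Consequently,
$$\sigma:=\sum_{l=1}^dl\,(u_l-u_{l-1})\le\frac{\alpha\,d(d+1)}{2m(m-1)}<u_0 .$$
Also, $mu_d=\alpha m/(m-1)$ lies in $(\alpha,1)$. Choose $\eta>0$ so small that $b=u_0-\eta$ exceeds both $\sigma$ and $\epsilon$, and $m(u_d-\eta)>\alpha$.

\emph{Marginal distributions.} Let $\mu=\eta/(1/2-b)$. Choose $F$ satisfying L.1 that is linear on $[-1,1]$, with $F(-1)=b$ and $F(-1-\mu)=\epsilon$. Set $\theta_1=\cdots=\theta_m=\mu$. The common distribution $G$ of $P_1,\ldots,P_m$ has $G(u)=u-\eta$ for $u_0\le u\le1/2$. It therefore gives mass $\pi_0=b$ to $J_0=(0,u_0]$, and mass $\pi_l=u_l-u_{l-1}$ to $J_l=(u_{l-1},u_l]$ for $l\ge1$. It gives mass $\Fb(1)=b$ to $J^*=[1-\epsilon,1)$.

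\emph{Joint distribution.} Select case $l\in\{0,\ldots,d\}$ with probability $m\pi_l$. These probabilities sum to $m(u_d-\eta)<1$; with the remaining probability, no case is selected. In case $l$, choose an index $i$ and $l$ further indices uniformly without replacement from $\{1,\ldots,m\}$. Draw $P_i$ from $G$ conditioned on $J_l$, and the $l$ further $p$-values from $G$ conditioned on $J^*$.

For each coordinate, these draws use all the $G$-mass of $(0,u_d]$ and a fraction $\sigma/b<1$ of that of $J^*$. Whenever a coordinate is not chosen, draw it from the normalized remainder of $G$. Each $P_j$, $j\le m$, then has law $G$, so $Z_j=F^{-1}(P_j)-\mu$ has law $F$.

Finally, let $\theta_{m+1},\ldots,\theta_n\to\infty$, so that all the corresponding $Q_j$ are at most $\epsilon$ with probability tending to one. On that event, (\ref{eq:help}) shows that each selected case produces an error at $i$. Hence $\sup\FWER\ge m(u_d-\eta)>\alpha$, a contradiction. \qed

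\end{document}
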